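# Perfect reconstruction of nearly dense Bernoulli–Gaussian signals: the speed of nonconvexity control, not the RSB level, sets the exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvexity control (NCC) guides message passing for the smoothly clipped absolute deviation (SCAD) penalty toward a sparse signal by narrowing the penalty slowly. We ask whether it should be slow. We consider noiseless Gaussian measurements at rate $\alpha$ of a Bernoulli–Gaussian signal whose density $\rho$ tends to one, and analyze state evolution with any number of steps of replica symmetry breaking (RSB).

Suppose the penalty may narrow by a factor $e^{v}$ every $1/(1-\alpha)$ iterations, while its overall scale and the ordered Parisi parameters are tuned freely. We prove that the reconstruction limit is
$$1-\alpha=(1-\rho)^{\gamma(v)+o(1)},\qquad \gamma(v)=\min\Big\{\frac53,\ \frac{4v+2}{3v+1}\Big\},$$
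at every RSB level. Slow control thus has exponent $5/3$. A single sudden quench of the replica-symmetric algorithm attains the exponent $4/3$ of Bayes-optimal message passing. The proof rests on the fact that the Parisi equation, started from the SCAD penalty, produces only one length scale. Up to logarithms, both exponents also appear in the location of the stationary points of the SCAD problem.

## 1 Introduction

Compressed sensing recovers a vector $\boldsymbol x_0\in\mathbb R^N$ with about $\rho N$ nonzero entries from $M=\alpha N<N$ measurements $\boldsymbol y=\boldsymbol A\boldsymbol x_0$. Minimizing the $\ell_1$ norm is tractable, but it needs more measurements than Bayes-optimal (BO) approximate message passing (AMP) [1,2]. Nonconvex penalties such as SCAD [3] are designed to remove the bias of $\ell_1$, and they can reduce this gap.

The difficulty is that AMP with a narrow SCAD penalty diverges from an uninformed start. Sakata and Obuchi [4] introduced NCC to avoid this: begin with a wide penalty, wait until the iteration settles, narrow the penalty a little, and repeat. The route passes through a phase where the replica-symmetric (RS) solution is unstable. Gu, Sakata and Obuchi [5] therefore used one-step RSB message passing and optimized its Parisi parameter. At $\alpha=0.5$ they found numerically that the limit moves from $\rho\approx0.297$ to $0.302$, still short of the BO limit. They suggested higher levels of RSB as a next step.

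Both works let the algorithm equilibrate at each stage. Here we ask what this costs, and we answer at the dense end of the phase diagram. Put $\bar\alpha=1-\alpha$ and $\bar\rho=1-\rho$. For Bernoulli–Gaussian signals, the state evolution (SE) limits have the following orders as $\bar\rho\to0$. A smaller exponent is better.

| Method | Largest admissible $\bar\alpha$ |
|---|---|
| $\ell_1$ minimization | $\bar\rho^{\,2}$ |
| Slow NCC, at any RSB level with optimal Parisi parameters | $\bar\rho^{\,5/3}$ |
| RS-AMP with one sudden change of the penalty's width and scale | $\bar\rho^{\,4/3}$ |
| BO-AMP | $\bar\rho^{\,4/3}$ |

Measured in $\bar\alpha$, slow NCC therefore falls behind the BO limit by an unbounded factor. RSB can gain at most a constant factor, while a quench recovers all but a constant factor. Theorem 1 gives the exponent at every intermediate speed.

After the related work below, Section 2 sets up SE and Section 3 describes the two reference limits. Section 4 explains the mechanism and states the results, and Section 5 concludes. All proofs are in the appendices.

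### 1.1 Related work on RSB message passing and continuation

Approximate survey propagation was introduced in [6], applied to the $\ell_0$ penalty with an adiabatic schedule in [7], and extended to $K$ steps in [8]. An adaptive schedule for the log-sum penalty is studied in [9]. Bayes AMP is optimal among first-order methods with a fixed number of iterations [10], which makes it the natural benchmark.

The closest work on schedules is by Zheng et al. [11]. They tune $\ell_p$-AMP freely at each iteration, and find soft thresholding best at high effective noise and hard thresholding best at low noise. Our quench is in this spirit. They do not restrict the speed of the schedule or consider RSB.

Parametrizing the solutions of $\boldsymbol A\boldsymbol x=\boldsymbol y$ turns our problem into linear regression in dimension $\bar\alpha N$, with a fraction $\bar\rho$ of noiseless responses. NCC then becomes graduated nonconvexity [12]. For arbitrary outlier laws, [13] gives evidence that the exponent $2$ cannot be improved efficiently. For Gaussian outliers, Compton and Schramm [14] study efficient exact recovery and its computational threshold under the name planted linear regression.

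We therefore claim no priority for $4/3$ as an algorithmic exponent. The new results are the exponent $5/3$, the law $\gamma(v)$, and their independence of RSB. The proofs use two standard tools: the diffusion representation of the Parisi equation [15] and the variation-diminishing property of the Gaussian kernel [16].

## 2 Formulation

### 2.1 Problem setting

The entries of $\boldsymbol A$ are i.i.d. $\mathcal N(0,1/N)$. Those of $\boldsymbol x_0$ are independent of $\boldsymbol A$ and i.i.d. with law $\bar\rho\,\delta_0+\rho\,\mathcal N(0,1)$. The problem is
$$\min_{\boldsymbol x}\ J(\boldsymbol x)=\sum_iJ(x_i)\quad\text{s.t.}\quad \boldsymbol A\boldsymbol x=\boldsymbol y. \tag{1}$$
The SCAD penalty $J$ is even, vanishes at $0$, and satisfies
$$J'(x)=\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\}\qquad(x>0),$$
with $a>1$ and $\lambda>0$. We call $b=a\lambda$ its *width*.

Throughout, $z$ is a standard Gaussian variable. The letters $c,C$ denote positive universal constants that may change from line to line.

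### 2.2 One-dimensional estimator at the $K$-RSB level

Fix $\theta>0$, variances $\Delta_1,\dots,\Delta_K\ge0$, and Parisi parameters in their usual order $\ell_1\ge\dots\ge\ell_K\ge0$, where level $1$ is the innermost. Define
$$\Phi_0(u)=\min_x\Big\{J(x)+\frac{(x-u)^2}{2\theta}\Big\},\qquad 
\Phi_k(u)=-\frac1{\ell_k}\log\mathbb E\, e^{-\ell_k\Phi_{k-1}(u+\sqrt{\Delta_k}z)},$$
with an ordinary average if $\ell_k=0$. Let $m_0(u)$ be the minimizer in $\Phi_0$, and put
$$\pi_k(dx\mid u)\propto e^{-\ell_k\Phi_{k-1}(x)}\mathcal N(dx\mid u,\Delta_k),\qquad m_k(u)=\int m_{k-1}(x)\,\pi_k(dx\mid u).$$
Gaussian integration by parts gives $m_k(u)=u-(\theta+\sum_{j\le k}\ell_j\Delta_j)\Phi_k'(u)$. The estimator is $m_K$. We write
$$g(u)=u-m_K(u),\qquad \Delta=\sum_k\Delta_k .$$

### 2.3 State evolution and control protocols

At iteration $t$, let $U_K=x_0+\sigma_tz$ and $U_{k-1}\sim\pi_k(\cdot\mid U_k)$. Starting from the uninformed value $\sigma_0^2=\rho/\alpha$, the $K$-RSB SE is
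$$\begin{aligned}
\alpha\sigma_{t+1}^2&=\mathbb E\,(m_K(U_K)-x_0)^2,\\
\alpha\Delta_{k,t+1}&=\mathbb E\,(m_{k-1}(U_{k-1})-m_k(U_k))^2,\\
\alpha\theta_{t+1}&=\theta_t\,\mathbb E\,m_0'(U_0).
\end{aligned}\tag{2}$$

For $K=0$, or when $\Delta=0$, this is the RS-SE of [4]. For $K=1$ it is the SE of [5], with $\sigma^2=\epsilon_{q_0}/\alpha$, $\theta=\chi/\alpha$ and $\Delta_1=(Q-q_0)/\alpha$. To see this, substitute $x=(\sqrt Bz_1+C)/\Gamma$ in their weighted average and complete the square, which gives $\pi_1$. Whenever the estimators are Lipschitz, $\alpha\sigma_t^2$ is the $N\to\infty$ mean square error of the corresponding AMP at each fixed $t$ [17].

A *protocol* chooses the initial $\theta$ and $\Delta_k$, and chooses $a$, $\lambda$ and the ordered $\ell_k$ at every iteration. We also allow it to overwrite $\theta_t$ by any positive number. This is the freedom to multiply $J$ by a constant, which does not change (1).

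A protocol has *speed at most* $v\in(0,\infty)$ if
$$b_t\ge\tfrac12\,e^{-v\bar\alpha(t-s)}\,b_s\qquad\text{for all }s\le t. \tag{3}$$
Speed $v=\infty$ means no restriction. For example, an equilibrium protocol that at most halves $b$ at a time, and waits at least $3/\bar\alpha$ iterations between reductions, has speed at most $1/4$.

The *NCC limit* $\bar\alpha_{\rm NCC}(\bar\rho;v,K)$ is the supremum of those $\bar\alpha$ for which some protocol of speed at most $v$ achieves $\sigma_t\to0$.

## 3 Review of the $\ell_1$ and BO limits

The $\ell_1$ limit is $\alpha=\min_{k\ge0}\{\rho(1+k^2)+\bar\rho\,\mathbb E(|z|-k)_+^2\}$ [1]. Expanding at small $k$ gives $\bar\alpha_{\ell_1}=(2/\pi+o(1))\bar\rho^2$.

BO-AMP uses the posterior mean as its estimator [2]. Let $\mathcal I(\sigma)$ be the Fisher information of $x_0+\sigma z$. By Brown's identity, its SE is $\alpha\sigma_{t+1}^2=\sigma_t^2(1-\sigma_t^2\mathcal I(\sigma_t))$. The short computation in Appendix C gives
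$$\bar\alpha_{\rm BO}=\inf_{\sigma>0}\sigma^2\mathcal I(\sigma)=\big(3\cdot2^{-5/3}+o(1)\big)\,\bar\rho^{\,4/3}. \tag{4}$$

## 4 Derivation outline and results at the $K$-RSB level

### 4.1 Derivation outline

With $U=x_0+\sigma z$, put $P=\mathbb E[zg(U)]/\sigma$ and $D=\mathbb E[g(U)^2]/\sigma^2$. The first line of (2) is then exactly
$$\sigma_{t+1}^2=\sigma_t^2\,\frac{1-2P+D}{1-\bar\alpha}. \tag{5}$$
Since $2P-D\le P^2/D$, the error can decrease only if $P^2/D>\bar\alpha$.

The rest of this subsection is informal. For a function $g$ of width $b$, with $\sigma\lesssim b\lesssim1$ and $b\gtrsim\bar\rho$, one expects at best
$$P^2/D\asymp\sigma^2b^3+\bar\rho^2/b .$$
The first term comes from shrinking the Gaussian entries and favors a wide penalty. The second comes from detecting the zeros and favors a narrow one.

A wide penalty brings $\sigma$ down to $\sqrt{\bar\alpha}$. Jumping to $b\asymp\sqrt{\bar\alpha}$ then finishes the reconstruction if $\bar\alpha\lesssim\bar\rho^{4/3}$. A slow protocol instead relaxes to $\sigma^2\asymp\bar\alpha/b^3$ at each width, so its error grows as the penalty narrows. The error overtakes the width at $b\asymp\bar\alpha^{1/5}$. The zeros take over before that point only if $\bar\alpha\lesssim\bar\rho^{5/3}$.

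RSB could escape this picture in two ways. Its estimator might combine a wide and a narrow component, as the posterior mean does. Or $\Delta$ might collapse quickly and produce a quench by itself. The next estimates exclude both.

### 4.2 Summary of the $K$-RSB estimates

Put
$$w=b+\sqrt\Delta,\qquad \bar w=\min(w,1),\qquad Z=\int_0^\infty ug(u)\,du,\qquad L=w+Z^{1/3}.$$
The constants below do not depend on $K$ or on any parameter of the estimator.

**Lemma 1 (one length scale).** *The function $g$ is odd. On $(0,\infty)$ it is unimodal, $0\le g(u)\le u$, and $g(u)/u$ is nonincreasing. Moreover,*
$$\sup g\le CZ/L^2,\qquad \int_0^\infty u^3g(u)\,du\le CZL^2 .$$

**Lemma 2 (gain per iteration).** *There is a universal $\sigma_*\in(0,1/24]$ such that, for $\sigma\le2\sigma_*$ and $\bar\rho\le1/2$,*
$$8P\le\frac D2+C\Psi,\qquad \Psi=\sigma^2\bar w^3+\frac{\bar\rho^2}{\max(\bar w,\sigma)} .$$

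**Lemma 3 (no spontaneous quench).** *Under (2), $\alpha\Delta_{t+1}\ge(1-2P)\Delta_t$.*

### 4.3 Results

#### 4.3.1 The NCC limit as a function of speed

Let $\gamma(v)=\min\{5/3,(4v+2)/(3v+1)\}$, with $\gamma(\infty)=4/3$, and let
$$F_v=\begin{cases}(1-3v)^{-1},&v<1/3,\\ \log(1/\bar\rho),&1/3\le v<\infty,\\ 1,&v=\infty.\end{cases}$$

**Theorem 1.** *There are universal $c,C>0$ such that the following holds for all $0<\bar\rho\le c$, $v\in(0,\infty]$ and $K\ge0$.*

*(a) If $\bar\alpha\ge CF_v\,\bar\rho^{\gamma(v)}$, then every $K$-RSB protocol of speed at most $v$ has $\sigma_t^2\ge c\bar\alpha/F_v$ for all $t$.*

*(b) If $0<\bar\alpha\le c\,\bar\rho^{\gamma(v)}$, then some RS protocol of speed at most $v$, with $a=3$, achieves $\sigma_t\to0$. For $v\le1/3$ it varies only $\lambda$ and never overwrites $\theta$ after initialization.*

*In particular, for fixed $v$ and uniformly in $K$,*
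$$\lim_{\bar\rho\to0}\frac{\log\bar\alpha_{\rm NCC}(\bar\rho;v,K)}{\log\bar\rho}=\gamma(v).$$

The speed $v=1/3$ is critical. Below it the exponent is constant, and above it the exponent decreases continuously to the BO value. Part (a) covers every rule for choosing a nonnegative Parisi parameter at $K=1$. This includes the zero-complexity condition and the criterion of [5], which minimizes the diverging region.

#### 4.3.2 The same exponents without message passing

Call a feasible point of (1) *stationary* if no feasible direction has a negative one-sided derivative. Let $\boldsymbol x_{\ell_1}$ be an $\ell_1$ minimizer. The local linear approximation (LLA) of [18] replaces $\boldsymbol x$ by a minimizer of $\sum_iJ'(|x_i|)\,|x_i'|$ over feasible $\boldsymbol x'$, where $J'(0)=\lambda$. We take this minimizer to be a basic solution of the linear program.

**Theorem 2.** *Let $a=3$ and $\Lambda=\log(1/\bar\alpha)$. There are universal $c,C,C_0>0$ such that, for fixed $\bar\alpha,\bar\rho\in(0,c]$, the following holds with probability tending to one as $N\to\infty$. We have $\|\boldsymbol x_{\ell_1}-\boldsymbol x_0\|_2\le C\sqrt{N\bar\alpha\Lambda}$, and:*

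*(a) If $\bar\alpha\Lambda\le c\bar\rho^{4/3}$ and $\lambda=C_0\sqrt{\bar\alpha\Lambda}$, then $\boldsymbol x_0$ is the only stationary point in the component of $\{\boldsymbol A\boldsymbol x=\boldsymbol y,\ J(\boldsymbol x)\le J(\boldsymbol x_{\ell_1})\}$ containing $\boldsymbol x_{\ell_1}$. LLA started at $\boldsymbol x_{\ell_1}$ reaches $\boldsymbol x_0$ in finitely many steps.*

*(b) If $\bar\alpha\ge C\bar\rho^{5/3}$ and $\lambda=\bar\alpha^{1/5}$, then no stationary point lies within distance $c\sqrt N\,\bar\alpha^{1/5}/\Lambda$ of $\boldsymbol x_0$.*

Between the two thresholds both parts apply. Descent from the $\ell_1$ solution then recovers the signal at a small $\lambda$. Any optimizer run to stationarity at the intermediate $\lambda$ loses most of the accuracy that the $\ell_1$ solution already had.

## 5 Conclusion

For nearly dense Bernoulli–Gaussian signals, the exponent of the NCC limit depends on how quickly the schedule crosses the intermediate widths. It does not depend on the level of RSB, because every RSB estimator built from SCAD has a single length scale.

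Theorem 1 concerns SE, so $N\to\infty$ is taken before $t\to\infty$. Its bounds differ by a logarithm for $1/3\le v<\infty$. Its constants are not evaluated, so it does not decide whether a quench helps at moderate values such as $\alpha=0.5$. Theorem 2(b) shows that gradual descent loses accuracy, but does not show that it can never return to the signal.

## Appendix A: Estimates at the $K$-RSB level

### A.1 Continuous representation

Divide $[0,\Delta]$ into consecutive intervals of lengths $\Delta_1,\dots,\Delta_K$, and set $\ell(s)=\ell_k$ on the $k$th. Then $\ell$ is nonincreasing. Put $Y(s)=\theta+\int_0^s\ell$. Stopping the recursion at total variance $s$ defines $\Phi(s,u)$, which solves
$$\partial_s\Phi=\tfrac12\Phi''-\tfrac12\ell\,\Phi'^2 .$$
Write $f=\Phi'$ and $W=J(\infty)-\Phi$, so that $g=Y(\Delta)f(\Delta,\cdot)$.

Gaussian convolution preserves even unimodal functions. Hence $W\ge0$ is even and $f\ge0$ on $(0,\infty)$. The function $W$ has Gaussian tails, and its $u$-derivatives are bounded for $s$ bounded away from $0$.

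Let $X_s$ run toward smaller $s$ according to $dX=-\ell f\,dr+dB$, where $dr=-ds$. Its transition kernels across the levels are the $\pi_k$ (a Doob transform; see [15]). Along this process, Itô's formula gives
$$\begin{gathered}df=f'\,dB,\qquad df'=\ell f'^2dr+f''dB,\\ d(X-Yf)=(1-Yf')\,dB,\qquad dW=\tfrac12\ell f^2dr-f\,dB .\end{gathered}\tag{6}$$

### A.2 Proof of Lemma 1

**Initial profile.** On $u>0$, the function $f(0,\cdot)$ is concave on an interval $(0,b_\theta)$ and vanishes beyond it. If $\theta<a-1$, then $b_\theta=b$ and
$$f(0,u)=\min\Big\{\frac u\theta,\ \lambda,\ \frac{b-u}{a-1-\theta}\Big\}. \tag{7}$$
Otherwise the minimizer jumps from the soft-threshold value to $u$, and $f(0,u)=\min\{u/\theta,\lambda\}$. In that case $b_\theta=\lambda(\theta+a+1)/2$ for $\theta\le a+1$, and $b_\theta=\lambda\sqrt{\theta(a+1)}$ for $\theta>a+1$.

**Shape.** The minimizer $m_0$ is nondecreasing, and $\pi_k(\cdot\mid u)$ is stochastically increasing in $u$. Hence $u-Y(s)f(s,u)$ is nondecreasing, that is,
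$$f'\le1/Y. \tag{8}$$
In particular $g(u)\le u$ for $u>0$.

Write $f_k=\Phi_k'$. For $h,\kappa\ge0$, Gaussian integration by parts gives
$$\big[e^{-\ell_k\Phi_{k-1}}(f_{k-1}-h-\kappa u)\big]*\mathcal N(0,\Delta_k)=e^{-\ell_k\Phi_k}\big[(1+\ell_k\kappa\Delta_k)f_k-h-\kappa u\big].$$
Gaussian convolution does not increase the number of sign changes on $\mathbb R$ [16]. We use this twice, by induction on $k$.

Take $\kappa=0$ and $h>0$. If $f_{k-1}$ is unimodal on $(0,\infty)$, then $f_{k-1}-h$ has at most two sign changes. So does $f_k-h$, and therefore $f_k$ is unimodal.

Take $h=0$. If $f_{k-1}(u)/u$ is nonincreasing on $(0,\infty)$, then $f_k-\kappa'u$ has at most three sign changes for every $0<\kappa'<1/(\ell_k\Delta_k)$. By (8), this range contains all positive values of $f_k(u)/u$. An increase of $f_k(u)/u$ would give five sign changes by oddness, so none occurs.

**Height.** Put
$$H(s)=\sup_uf(s,u),\qquad I_0(s)=\int_0^\infty W=\int_0^\infty uf,\qquad I_2(s)=\int_0^\infty u^2W .$$
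Since $I_0'=\frac12\ell\int_0^\infty f^2\ge0$, we have $I_0(s)\le I:=I_0(\Delta)=Z/Y(\Delta)$. We bound $H$ in three ways.

1. Concavity of the initial profile gives $I_0(0)\ge H(0)b_\theta^2/6$. Also $b_\theta\ge b$, and $f(s,\cdot)$ is an average of $f(0,\cdot)$. Thus $H(s)\le6I/b^2$.

2. By (8), $f$ rises from $0$ to $H$ with slope at most $1/Y$. Hence $I\ge\int_0^{HY}u^2Y^{-1}du$, which gives
$$H(s)\le(3I/Y(s)^2)^{1/3}. \tag{9}$$

3. By (6), $W^2$ has drift at least $f^2$, and $f$ is a martingale. Running the process from $s$ to $s/2$ gives $\frac s2H(s)^2\le W(s/2,0)^2$. As $W(s/2,\cdot)$ is $H(s/2)$-Lipschitz, $W(s/2,0)^2\le2IH(s/2)$. The finite number $S=\sup_ssH(s)$ therefore satisfies $S^2\le8IS$. Thus $H(s)\le8I/s$.

Multiplying by $Y(\Delta)$, we obtain
$$\sup g\le\min\{6Z/b^2,\ (3Z)^{1/3},\ 8Z/\Delta\}\le CZ/L^2 .$$

**Spread.** Using $\int u^2f=2\int uW$ and Cauchy–Schwarz,
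$$I_2'=I_0+\tfrac12\ell\int_0^\infty u^2f^2\le I+\ell H\sqrt{II_2}.$$
So $R(s)=I_2(s)/I+\Delta-s$ satisfies $R'\le\ell H\sqrt R$. We have $R(0)\le b_\theta^2+\Delta$, and (9) gives $\int_0^\Delta\ell H\le3(3Z)^{1/3}$.

If $\theta\le a+1$, then $b_\theta\le2b$. Otherwise $b_\theta^3=3\theta I_0(0)\le3Z$. Hence $\sqrt{R(\Delta)}\le CL$, and $\int_0^\infty u^3g=3ZR(\Delta)\le CZL^2$. ∎

### A.3 Proof of Lemma 2

Let $\sigma\le1$, $V\sim\mathcal N(0,1+\sigma^2)$ and $\nu^2=\mathbb Eg(V)^2$, so that $\nu^2\le2\sigma^2D$. Splitting according to whether $x_0=0$ gives $P=P_0+P_1$, where
$$P_0=\frac{\bar\rho}{\sigma}\,\mathbb E[zg(\sigma z)],\qquad P_1=\frac{\rho\,\mathbb E[Vg(V)]}{1+\sigma^2}. \tag{10}$$
We claim that
$$P_0\le\frac{C\bar\rho\,\nu}{\sigma\sqrt{\max(\bar w,\sigma)}},\qquad P_1\le C(\bar w^{3/2}\nu+\nu^2). \tag{11}$$
These bounds give $P\le C\sqrt{D\Psi}+C\sigma^2D$, and the lemma follows for small $\sigma_*$.

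By Lemma 1, there are universal $c_1,C_1$ with $\int_{c_1L}^{C_1L}ug\ge Z/4$. Put $L_*=\max(2,2/c_1)$.

**Case $L\le L_*$.** The density of $V$ is bounded below on $[0,C_1L_*]$, so Cauchy–Schwarz gives $Z\le C\nu L^{3/2}$. Since $L^3\le4(w^3+Z)$ and $w\le L_*\bar w$,
$$P_1\le Z\le C(\bar w^{3/2}\nu+\nu^2).$$
Also,
$$P_0\le\bar\rho\min\Big\{\frac{\sup g}\sigma,\frac Z{\sigma^3}\Big\}\le\frac{C\bar\rho\nu}\sigma\min\Big\{L^{-1/2},\frac{L^{3/2}}{\sigma^2}\Big\}\le\frac{C\bar\rho\nu}{\sigma\sqrt{\max(L,\sigma)}} .$$

**Case $L>L_*$.** Some $u_1\in[c_1L,C_1L]$ has $g(u_1)\ge cZ/L^2\ge c\sup g$, and $u_1\ge2$. By unimodality, $g(u')\ge cg(u)$ whenever $0\le u\le u'\le2$. Hence $\sup_{[0,1]}g\le C\nu$.

On $|u|\ge1$, the density of $\sigma z$ is at most $\sqrt2$ times that of $V$. Thus $\mathbb Eg(\sigma z)^2\le C\nu^2$, and $P_0\le C\bar\rho\nu/\sigma$.

Cauchy–Schwarz gives $P_1\le\nu$, which suffices if $w\ge1$. If $w<1$, then $Z\ge L^3/8$, and so $g(u)\ge ug(u_1)/u_1\ge cu$ on $[0,2]$. Then $\nu\ge c$ and $P_1\le C\nu^2$. This proves (11). ∎

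### A.4 Proof of Lemma 3

Assume $\Delta>0$ and start the process at $X_\Delta=U_K$. The martingale $X-Yf$ passes through the values $m_k(U_k)$. By orthogonality of its increments and (6), for every $s_0\in(0,\Delta)$,
$$\alpha\Delta_{t+1}\ge\int_{s_0}^\Delta\mathbb E(1-Yf')^2\,ds .$$
Put $j(s)=\mathbb Ef'(s,X_s)^2$. Stein's identity gives $P=\mathbb Eg'(U_K)$, and $P\ge0$ by (10). By (6),
$$\mathbb Ef'(s,X_s)=\frac P{Y(\Delta)}+\int_s^\Delta\ell j .$$
Because $\ell$ is nonincreasing, $\ell(s)\int_0^sY\le\int_0^s\ell Y\le Y(s)^2/2$. Exchanging the order of integration,
$$2\int_{s_0}^\Delta Y\,\mathbb Ef'\le2P\Delta+\int_{s_0}^\Delta Y^2j .$$
Expanding the square now gives $\alpha\Delta_{t+1}\ge\Delta-s_0-2P\Delta$. Let $s_0\to0$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Failure at every RSB level

Put $\eta=1/F_v$ and $p=(1-\eta)/v\in[0,3]$. The exponent $2-2/(3+p)$ equals $\gamma(v)$ for $v<1/3$ and for $v=\infty$. In the remaining range it differs from $\gamma(v)$ by $O(1/\log(1/\bar\rho))$. The hypothesis therefore implies
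$$\eta\bar\alpha\ge C'\bar\rho^{\,2(2+p)/(3+p)}, \tag{12}$$
where $C'$ can be made as large as needed by the choice of $C$.

Let $\tilde b_t=\max_{s\le t}e^{-v\bar\alpha(t-s)}b_s$, with $\tilde b_t=b_t$ if $v=\infty$. By (3), $b_t\le\tilde b_t\le2b_t$. Define
$$\tilde w_t=\min(1,\tilde b_t+\sqrt{\Delta_t}),\qquad E_*=c_*\eta\bar\alpha,\qquad E_t=\sigma_t^2\Big(\tilde w_t^{\,p}+\frac{E_*}{\sigma_*^2}\Big),$$
where $c_*\le\sigma_*^2$ is a small universal constant. We prove by induction that $E_t\ge E_*$. This gives $\sigma_t^2\ge E_*/2$, as required.

The inequality $E_t\ge E_*$ is automatic when $\sigma_t\ge\sigma_*$, and in particular at $t=0$. So suppose that $E_t\ge E_*$ and $\sigma_{t+1}<\sigma_*$.

We have $P_1=\mathbb E[x_0(x_0-m_K(U))]\le\sigma_{t+1}$ by Cauchy–Schwarz. Also $P_0\le\bar\rho$, since $|g(u)|\le|u|$. For $\bar\rho\le1/24$ this gives $P\le1/12$, and (5) then gives $\sigma_t\le2\sigma_*$.

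By Lemma 3 and the definition of $\tilde b_t$,
$$\tilde w_{t+1}^{\,p}\ge e^{-(1-\eta)\bar\alpha}(1-2P)^3\,\tilde w_t^{\,p}.$$
Combining this with (5) and $1/\alpha\ge e^{\bar\alpha}$,
$$\frac{E_{t+1}}{E_t}\ge e^{\eta\bar\alpha}(1-2P+D)(1-6P)\ge(1+\eta\bar\alpha)\Big(1-8P+\frac D2\Big). \tag{13}$$
The right side is at least $1/3$, so we may assume $E_t\le3E_*$.

Then $\sigma_t^2\bar w^3\le3E_*$. Since $E_t\ge E_*$, either $\sigma_t^2\tilde w_t^p\ge E_*/2$ or $\sigma_t^2\ge\sigma_*^2/2$. In both cases $\max(\bar w,\sigma_t)\ge cE_*^{1/(2+p)}$, because $\tilde w_t\le2\bar w$. Lemma 2 now gives
$$8P-\frac D2\le C\big(E_*+\bar\rho^2E_*^{-1/(2+p)}\big)\le\frac{\eta\bar\alpha}2,$$
on choosing first $c_*$ small and then $C'$ in (12) large. By (13), $E_{t+1}\ge E_t$. ∎

### B.2 Success at the RS level

Take $a=3$ and $\Delta=0$. Put $h=\theta\lambda$ and $\kappa=bh^2/\sigma^2$. We work in the region
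$$\bar\rho\le b\le1,\qquad\sigma\le b,\qquad\kappa\le b/16 .$$
The last condition holds whenever $\kappa=O(\bar\alpha)$, since $\bar\alpha\le c\bar\rho$.

In this region $h\le\sigma/4$ and $\theta\le3/4$, so (7) applies. Thus $0\le g\le h$ on $[0,b]$, $g\ge h/2$ on $[\sigma/4,b/2]$, and $g=0$ beyond $b$. From (10) and the definition of $D$,
$$P\ge c\sqrt{\kappa/b}\,(\bar\rho+\sigma b^2),\qquad c\kappa\le D\le2\kappa. \tag{14}$$
Cauchy–Schwarz in (10) also gives $P^2\le\big(\bar\rho+\frac{\sigma^2}{1+\sigma^2}\big)D\le\frac23D$.

**The amplitude regulates itself.** If $\theta$ is not overwritten, then $\theta_{t+1}=\theta_t(1-P)/\alpha$. Hence
$$\frac{\kappa_{t+1}}{\kappa_t}=\frac{(b_{t+1}/b_t)^3}{\alpha(1+q)},\qquad q=\frac{D-P^2}{(1-P)^2}\in[c\kappa_t,4\kappa_t].$$
Suppose $e^{-\bar\alpha/6}\le b_{t+1}/b_t\le1$. The ratio $\kappa_{t+1}/\kappa_t$ then lies in $[\frac12,2]$. It is at least $1$ if $\kappa_t\le\bar\alpha/8$, and at most $1$ if $\kappa_t\ge C\bar\alpha$. So an interval $\mathcal K=[\bar\alpha/16,C_2\bar\alpha]$ containing $\bar\alpha$ is invariant.

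For $\kappa_t\in\mathcal K$, equations (5) and (14) give $\sigma_{t+1}^2\le2\sigma_t^2$, and
$$\sigma_{t+1}^2\le e^{-\bar\alpha}\sigma_t^2\quad\text{whenever}\quad\bar\rho+\sigma_tb_t^2\ge C_3\sqrt{\bar\alpha b_t}. \tag{15}$$

**Slow control, $v\le1/3$.** Choose $\theta_0$ so that $\kappa_0=\bar\alpha$, and set
$$b_t=\max\{e^{-\min(v,1/6)\bar\alpha t},\ \bar\rho^{1/3}\}.$$
We check by induction that $\sigma_t\le b_t$. This holds at $t=0$ because $\alpha\ge\rho$.

If $\sigma_t<b_t/2$, then $\sigma_{t+1}\le b_t/\sqrt2\le b_{t+1}$. If $\sigma_t\ge b_t/2$, then
$$\bar\rho+\sigma_tb_t^2\ge\tfrac12\max(\bar\rho,b_t^3)\ge\tfrac12\bar\rho^{5/6}b_t^{1/2}\ge C_3\sqrt{\bar\alpha b_t},$$
since $\bar\alpha\le c\bar\rho^{5/3}$. So (15) gives $\sigma_{t+1}\le e^{-\bar\alpha/2}b_t\le b_{t+1}$.

Once $b_t=\bar\rho^{1/3}$, the condition in (15) holds for every value of $\sigma_t$. Hence $\sigma_t\to0$.

**Fast control, $v>1/3$.** Put $b_f=\bar\rho^{\,2-\gamma(v)}\ge\bar\rho$, so that
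$$b_f^{2+1/v}=\bar\rho^2/b_f=\bar\rho^{\gamma(v)} .$$

1. Hold $b=1$, starting with $\kappa_0=\bar\alpha$. By (15), $\sigma_t$ decreases until $\sigma_t\le C_3\sqrt{\bar\alpha}$.

2. Reduce $b$ geometrically to $b_f$ over $\lceil\log(1/b_f)/(v\bar\alpha)\rceil$ iterations, overwriting $\theta$ so that $\kappa=\bar\alpha^2$. For $v=\infty$, jump directly. Each iteration multiplies $\sigma^2$ by at most $(1+2\bar\alpha^2)/\alpha\le e^{\bar\alpha+3\bar\alpha^2}$. Since $\bar\alpha\log(1/\bar\rho)\le1$, throughout this stage
$$\sigma^2\le C\bar\alpha\,b_f^{-1/v}\le b_f^2 .$$

3. Reset $\kappa=\bar\alpha$ and hold $b=b_f$. Since $\bar\rho\ge C_3\sqrt{\bar\alpha b_f}$, (15) gives $\sigma_t\to0$. ∎

## Appendix C: The BO limit

Let $\varphi_\sigma$ and $\varphi_V$ be the densities of $\sigma z$ and $V$. The density of $x_0+\sigma z$ is $p_\sigma=\rho\varphi_V+\bar\rho\varphi_\sigma$. For $\sigma\le1$ it satisfies $1\le p_\sigma/(\rho\varphi_V)\le1+C\bar\rho/\sigma$. Hence $\mathcal I(\sigma)$ lies between $\mathcal I_0/(1+C\bar\rho/\sigma)$ and $\mathcal I_0$, where
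$$\mathcal I_0=\int\frac{p_\sigma'^2}{\rho\varphi_V}=\frac{\rho+2\bar\rho}{1+\sigma^2}+\frac{\bar\rho^2\,(1+O(\sigma^2))}{2^{3/2}\rho\,\sigma^3}.$$

For $\sigma\le\bar\rho^{5/6}$ this gives $\sigma^2\mathcal I\ge c\bar\rho^{7/6}$. For $\sigma\ge\bar\rho^{1/2}$, the Cramér–Rao bound gives $\sigma^2\mathcal I\ge\sigma^2/(1+\sigma^2)\ge\bar\rho/2$. Both are much larger than $\bar\rho^{4/3}$. In the remaining range, uniformly,
$$\sigma^2\mathcal I=(1+o(1))\big(\sigma^2+2^{-3/2}\bar\rho^2/\sigma\big).$$
The last factor is smallest at $\sigma=2^{-5/6}\bar\rho^{2/3}$, which gives (4). ∎

## Appendix D: Proof of Theorem 2

Let $d=N-M$. By rotation invariance we may write the feasible points as $\boldsymbol x=\boldsymbol x_0+\boldsymbol G\xi$, where $\boldsymbol G$ is an $N\times d$ standard Gaussian matrix. With high probability, $\|\boldsymbol G\xi\|/\sqrt N$ is within a factor $2$ of $\|\xi\|$ for all $\xi$.

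Let $\mathbb E_N$ denote the average over the i.i.d. rows $(x_0,G)$. For a unit vector $e$, put $\tau=G\cdot e$ and $x=x_0+G\cdot\xi$. Let $\psi=J'/\lambda$ away from $0$, and $\psi(0)=0$. The one-sided derivative of $J/(\lambda N)$ at $\xi$ in direction $e$ is
$$\mathcal D(\xi,e)=\mathbb E_N\big[\tau\psi(x)+|\tau|\mathbf 1_{x=0}\big].$$

### D.1 A uniform estimate

We use the Vapnik–Chervonenkis relative deviation bounds [19, Theorem 5.1] in the following form. If a class of sets has at most $e^{\zeta N}$ traces on any $2N$ points, with $\zeta>0$ fixed, then with probability tending to one every set $S$ in the class satisfies
$$|\mathbb P_NS-\mathbb PS|\le C(\sqrt{\zeta\,\mathbb PS}+\zeta).$$
For Boolean combinations of at most six half-spaces of $\mathbb R^{d+1}$, Sauer's lemma allows $\zeta=C\bar\alpha\Lambda$.

Let $S$ involve at most five half-spaces, and suppose that $\mathbb P(S,|\tau|>s)\le Cqe^{-s^2/4}$ for all $s\ge0$. Then, uniformly in $S$ and $e$,
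$$|(\mathbb E_N-\mathbb E)\,\tau\mathbf 1_S|\le\mathcal E(q):=C\big(\sqrt{q\bar\alpha\Lambda}+\bar\alpha\Lambda^{3/2}\big). \tag{16}$$

To prove this, integrate the deviation bound for $S\cap\{\pm\tau>s\}$ over $0\le s\le s_0=\sqrt{2\Lambda}$. It remains to bound the tail.

The same deviation bound shows that at most $k=C\bar\alpha\Lambda N$ rows have $|\tau|>s_0$. By the Gaussian operator norm tail and a union bound, every $k$-row submatrix of $\boldsymbol G$ has norm at most $C\sqrt{k\Lambda}$. Hence $\mathbb E_N(|\tau|-s_0)_+\le C\bar\alpha\Lambda^{3/2}$. The population tail is $O(\bar\alpha)$, and (16) follows.

For $\xi\ne0$ the event $\{x=0\}$ has probability zero. So (16) bounds the second term of $\mathcal D$ by $2\mathcal E(0)$.

### D.2 The $\ell_1$ solution

By (16), the radial derivative of $\|\boldsymbol x\|_1/N$ at $\xi=re$ is at least $cr-C\sqrt{\bar\alpha\Lambda}$ for $0<r\le1$. By convexity, every $\ell_1$ minimizer has $\|\xi\|\le r_1:=C\sqrt{\bar\alpha\Lambda}$.

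### D.3 Part (a)

Take $\lambda=10r_1$. The function $\psi$ is the average of $\mathbf 1_{(0,h)}-\mathbf 1_{(-h,0)}$ over $h\in[\lambda,3\lambda]$. So (16) applies to $\tau\psi(x)$ with $q=\lambda+\bar\rho$.

For $\xi=re$ with $0<r\le\lambda$, and $V\sim\mathcal N(0,1+r^2)$,
$$\mathbb E\,\tau\psi(x)=\bar\rho\,\mathbb E[z\psi(rz)]+\frac{\rho r\,\mathbb E[V\psi(V)]}{1+r^2}\in[0.3\bar\rho,\ \bar\rho+C\lambda^3].$$
Under the hypothesis, $\lambda^3$ and $\mathcal E(\lambda+\bar\rho)$ are small multiples of $\bar\rho$. Hence both one-sided radial derivatives of $J/(\lambda N)$ lie in $[\bar\rho/4,2\bar\rho]$ on $0<\|\xi\|\le\lambda$. The only stationary point of the ball $\|\xi\|\le\lambda$ is therefore $\xi=0$.

The quantity $(J-J(\boldsymbol x_0))/(\lambda N)$ is at least $\bar\rho\lambda/4$ on the boundary of this ball. At $\boldsymbol x_{\ell_1}$ it is at most $2\bar\rho r_1=\bar\rho\lambda/5$. So the sublevel component lies inside the ball. It contains $\boldsymbol x_0$, since $J$ decreases along the ray toward it.

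Up to an additive constant, the LLA objective is a convex majorant of $J$. It has the same value and directional derivatives as $J$ at the current point. Each step therefore stays in the component, and it strictly decreases $J$ unless the current point is $\boldsymbol x_0$. There are finitely many basic solutions, so LLA reaches $\boldsymbol x_0$.

### D.4 Part (b)

Let $\omega=\mathbb E_N[G\psi(x_0)]$. Given $\boldsymbol x_0$, this is an isotropic Gaussian vector in $\mathbb R^d$. Hence, in probability,
$$\|\omega\|^2\to\bar\alpha\,\mathbb E\psi(x_0)^2\ge c\bar\alpha\lambda=c\lambda^6 .$$
Take $e=-\omega/\|\omega\|$ and any $\xi$ with $\|\xi\|\le r$. We bound $\mathcal D(\xi,e)+\|\omega\|$.

Rows with $x_0=0$ contribute at most $\bar\rho+C\mathcal E(\bar\rho)$. Up to $2\mathcal E(0)$, the other rows contribute
$$\mathbb E_N[\tau(\psi(x)-\psi(x_0))\mathbf 1_{x_0\ne0}].$$
For each fixed $e$, its mean is $\rho(e\cdot\xi)\,\mathbb E[V\psi(V)]/(1+\|\xi\|^2)\le Cr\lambda^2$, where $V\sim\mathcal N(0,1+\|\xi\|^2)$.

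The function $\psi$ is a signed mixture of half-line indicators, of total mass $4$. For any threshold, the event that $x_0\neq0$, that the threshold separates $x$ from $x_0$, and that $|\tau|>s$ has probability at most
$$\mathbb E\big[|G\cdot\xi|\mathbf 1_{|\tau|>s}\big]\le Cre^{-s^2/4}.$$
So (16) applies with $q=r$. Altogether,
$$\mathcal D(\xi,e)\le-c\lambda^3+\bar\rho+Cr\lambda^2+C\mathcal E(r+\bar\rho).$$

Now use $\bar\alpha=\lambda^5$ and take $r=c'\lambda/\Lambda$ with $c'$ small. The hypothesis $\bar\alpha\ge C\bar\rho^{5/3}$ makes $\bar\rho$ a small multiple of $\lambda^3$. For small $\bar\alpha$ the right side is then negative, so no point with $\|\xi\|\le r$ is stationary. ∎

## References

1. D. L. Donoho, A. Maleki, A. Montanari, Message-passing algorithms for compressed sensing, *PNAS* 106 (2009).
2. F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová, Statistical-physics-based reconstruction in compressed sensing, *Phys. Rev. X* 2 (2012).
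3. J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, *J. Amer. Statist. Assoc.* 96 (2001).
4. A. Sakata, T. Obuchi, Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control, arXiv:1902.07436.
5. X. Gu, A. Sakata, T. Obuchi, Perfect reconstruction of sparse signals using nonconvexity control and one-step RSB message passing, arXiv:2512.17426.
6. F. Antenucci, F. Krzakala, P. Urbani, L. Zdeborová, Approximate survey propagation for statistical inference, *J. Stat. Mech.* (2019) 023401.
7. D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala, L. Zdeborová, Compressed sensing with $\ell_0$-norm: statistical physics analysis and algorithms for signal recovery, arXiv:2304.12127.
8. Q. Chen, H. Zhang, H. Zhu, K-step vector approximate survey propagation, arXiv:2410.20902.
9. K. Morita, F. Ricci-Tersenghi, M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511.
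10. M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, *COLT* (2020).
11. L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long, Does $\ell_p$-minimization outperform $\ell_1$-minimization?, *IEEE Trans. Inf. Theory* 63 (2017).
12. A. Blake, A. Zisserman, *Visual Reconstruction*, MIT Press (1987).
13. I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, A. Pensia, Information-computation tradeoffs for noiseless linear regression with oblivious contamination, arXiv:2510.10665.
14. S. Compton, T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.
15. A. Auffinger, W.-K. Chen, The Parisi formula has a unique minimizer, *Comm. Math. Phys.* 335 (2015).
16. S. Karlin, *Total Positivity*, Stanford University Press (1968).
17. M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inf. Theory* 57 (2011).
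18. H. Zou, R. Li, One-step sparse estimates in nonconcave penalized likelihood models, *Ann. Statist.* 36 (2008). For LLA from an $\ell_1$ start, see J. Fan, L. Xue, H. Zou, *Ann. Statist.* 42 (2014).
19. S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.* 9 (2005).
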